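# Billiards in Polytopes and an Exact Uniform Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K\subset\mathbb R^n$ be a polytope given by $m$ inequalities. Kannan and Narayanan showed that from a central point, $\tilde O(mn^2)$ steps of the Dikin walk produce a nearly uniform point of $K$. Each of those steps requires a matrix factorization. We give an algorithm whose output is *exactly* uniform and which performs $\tilde O(n^2)$ reflections of a billiard trajectory in expectation. From a central point such as the center of mass, its expected number of arithmetic operations is $\tilde O(mn^2+\min\{m^2n^{\omega-2},mn^3\})$, where $\omega$ is the exponent of matrix multiplication. This is $\tilde O(mn^2)$ for $m\le n^{1.62}$. For every $m$ it is smaller than the best published bounds for approximate sampling. The analysis rests on a bound for billiard walks from an arbitrary starting point, which allows us to detect regenerations of a Markov chain without knowing the volume of $K$.

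## 1 Introduction

We combine billiard trajectories with interior point rounding to sample a polytope without error. Throughout, $K=\{x: a_i\cdot x\le b_i,\ 1\le i\le m\}$ is bounded with nonempty interior, and $\pi$ is the uniform distribution on $K$. The notation $\tilde O$ hides powers of $\log m$, and we take $\omega=2.372$. The algorithm, called `Exact`, has the following features.

1. Its output has distribution $\pi$, so there is no accuracy parameter.
2. It performs $\tilde O(n^2)$ reflections in expectation. Once a Gram matrix is available, a reflection costs $O(m)$ operations.
3. The starting point affects only a deterministic rounding stage.

Kannan and Narayanan [19] measure the centrality of an interior point $x_0$ by the largest ratio $s$ in which it divides a chord of $K$. They prove that the Dikin walk from $x_0$ comes within variation distance $\epsilon$ of $\pi$ in $O(mn(n\log(sm)+\log\frac1\epsilon))$ steps. A step costs $O(mn^{\omega-1})$ operations.

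Later work replaced the logarithmic barrier by weighted barriers [4]. Weighted Dikin walks are now known to mix in $\tilde O(n^2)$ steps from a warm start [5, 28], and Kook [22] obtains $\tilde O(n^{41/16})$ steps without one by annealing. Riemannian Hamiltonian Monte Carlo needs $\tilde O(mn^{2/3})$ steps [26]. Most recently, Gu, Shi, Tian and Yang [16] reached $\tilde O(m)$ steps with a proximal sampler. All these methods are approximate. For finite state spaces, Göbel, Liu, Manurangsi and Pappik [13] make a sampler exact by running it to exponentially small error, at the price of a factor logarithmic in the number of states.

We count operations on real numbers. Elementary functions and uniform random numbers in $[0,1]$ have unit cost. Our main result is the following.

**Theorem 1.** *Given $K$ and an interior point $x_0$ with centrality $s$, algorithm* `Exact` *halts with probability one and outputs a point with distribution exactly $\pi$. The expected number of reflections is $\tilde O(n^2)$, and the expected number of operations is*
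$$\tilde O\left(mn^2+\min\{m^2n^{\omega-2},\,mn^3\}+mn^{\omega-1/2}\log (2s)\right).$$

#### 1.0.1 Running times

The earlier entries below are computed from [16, Table 1]. Logarithmic factors and the cost of centering are omitted.

| Method | Operations | $m=O(n)$ | Output |
|---|---|---|---|
| Dikin walk [19] | $m^2n^{\omega+1}$ | $n^{5.38}$ | approximate |
| Weighted Dikin walk [22] | $mn^{\omega+25/16}$ | $n^{4.94}$ | approximate |
| Ball walk [17] | $mn^{3.69}$ | $n^{4.69}$ | approximate |
| Hamiltonian Monte Carlo [26] | $m^2n^{\omega-1/3}$ | $n^{4.04}$ | approximate |
| Proximal sampler [16] | $m^2n^{\omega-1}$ | $n^{3.38}$ | approximate |
| Theorem 1 | $mn^2+\min\{m^2n^{\omega-2},mn^3\}$ | $n^3$ | exact |

Theorem 1 concerns a new algorithm and does not change the mixing bound of the Dikin walk itself. Our time bound holds in expectation, and we do not study bit complexity.

### 1.1 Applications

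#### 1.1.1 Sampling lattice points

The usual passage from a continuous sample to a lattice point (compare [20]) becomes exact. Suppose that $K$ contains a cube $p+[-n,n]^n$. Let $K_\pm$ be defined by $a_i\cdot x\le b_i\pm\frac12\|a_i\|_1$. Sample $K_+$, round to the nearest integer point, and repeat until that point lies in $K$.

The unit cube around each lattice point of $K$ lies in $K_+$, so the result is uniform on $K\cap\mathbb Z^n$. Every point of $K_-$ is accepted. Comparing $K_\pm$ with the dilates of $K$ about $p$ by $1\pm\frac1{2n}$ shows that a trial succeeds with probability at least $(\frac{2n-1}{2n+1})^n\ge\frac13$.

#### 1.1.2 Mixing from an arbitrary point

The main ingredient of Theorem 1 is a Markov kernel that forgets every starting point. Write $B$ for the Euclidean unit ball.

**Theorem 2.** *Suppose $B\subseteq K\subseteq RB$. There is a Markov kernel $S$ preserving $\pi$ such that, for every $x\in K$ and $k\ge1$, the variation distance between $S^k(x,\cdot)$ and $\pi$ is at most $0.76^k$. It consists of one dilation step and $O(n\log(2nR))$ billiard steps. Their expected total duration is $O(R\log(2n\log(4nR)))$.*

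We bound the number of reflections in $S$ only when the starting distribution is dominated by a constant multiple of $\pi$. This is enough, because the correctness of `Exact` uses the worst-case statement while its cost involves only such starts.

#### 1.1.3 Strong polynomiality

The center of mass has $s\le n$, and the analytic center has $s\le m$. From either point the last term in Theorem 1 is absorbed by the first. The operation count then depends on $m$ and $n$ alone, whereas the count in [19] also depends on $\epsilon$.

#### 1.1.4 Dikin ellipsoids and rounding

Let $\ell_i(x)=b_i-a_i\cdot x$. We use two known deterministic procedures.

**Fact 1.** *(1) From $x_0$, one can compute in $\tilde O(mn^{\omega-1/2}\log(2s))$ operations an affine change of coordinates after which $B\subseteq K\subseteq RB$, with $R=\tilde O(n)$.*

*(2) (Cohen, Cousins, Lee and Yang [6].) Given vectors $\tilde a_1,\dots,\tilde a_m$ spanning $\mathbb R^n$, one can compute in $\tilde O(mn^2)$ operations weights $\lambda_i\ge0$ with $\sum\lambda_i=n$ such that $H=\sum\lambda_i\tilde a_i\tilde a_i^T$ satisfies $\tilde a_i^TH^{-1}\tilde a_i\le2$ for all $i$.*

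Part (1) is the rounding method of Lee and Sidford [24, 25]. We recall why it needs no randomness. Their barrier [25, Section 5] is self-concordant with parameter $\vartheta=\tilde O(n)$. Its gradient is a fixed multiple of $\sum\lambda_ia_i/\ell_i(x)$, and its Hessian is within a polylogarithmic factor of $\sum\lambda_ia_ia_i^T/\ell_i(x)^2$. Here the $\lambda_i$ are the Lewis weights, with exponent $\Theta(\log m)$, of the vectors $a_i/\ell_i(x)$. By [12], these weights can be found deterministically to inverse polynomial accuracy with $\tilde O(1)$ leverage score computations, each costing $O(mn^{\omega-1})$.

Path following from $x_0$ reaches an approximate minimizer of the barrier in $O(\sqrt\vartheta\log(2\vartheta s))$ recenterings [33, Section 2.4]. Each takes $\tilde O(1)$ gradient steps preconditioned by the approximate Hessian. The Dikin ellipsoid at the final point lies in $K$, and its dilate by $O(\vartheta)$ contains $K$ [33, Section 2.3].

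The logarithmic barrier can be used instead. It gives $R=O(m)$ and a sampling cost of $\tilde O(m^2n)$, which is already below that of [16].

## 2 Billiards in Polytopes

### 2.1 Preliminaries

In this section $B\subseteq K$. For $t\ge0$, let $\pi_t$ be the distribution on $K$ with density $\rho\propto e^{-t|x|^2/2}$, so that $\pi_0=\pi$. Let $\gamma$ be the standard Gaussian distribution on $\mathbb R^n$, and let $\nu$ be the outer unit normal on $\partial K$. Norms and inner products of functions are taken in $L^2(\pi_t)$.

One step of the chain $P_{t,T}$ from $x$ is made as follows.

---

1. With probability $\frac12$, stay at $x$.
2. Otherwise draw $v\sim\gamma$ and an exponential time $\tau$ with mean $T$.
3. Follow $\dot x=v$, $\dot v=-tx$ for time $\tau$. On reaching $\partial K$, replace $v$ by $v-2(v\cdot\nu)\nu$. Return the final position.

---

For $t=0$ this is a version of the billiard walk of Gryazina and Polyak [15]. For $t>0$ the trajectories are those of Pakman and Paninski [32].

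We use the standard properties of billiard flows; see [7, Chapter 6] for $t=0$, the proofs for $t>0$ being the same. Almost every trajectory meets $\partial K$ only transversally, inside facets, and finitely often in bounded time. On exceptional trajectories we let the step stay at $x$; they have probability zero in our algorithm. The flow preserves $\pi_t\otimes\gamma$ and is reversed by $v\mapsto-v$. In the stationary flow, reflections occur per unit time with intensity
$$(v\cdot\nu)_+\,\rho(x)\,dS(x)\,\gamma(dv), \tag{1}$$
where $dS$ is surface measure.

It follows that $P_{t,T}$ is reversible for $\pi_t$. Being lazy, it is also positive semidefinite. Reversibility holds jointly with the number of reflections, since reversing a trajectory does not change that number.

**Lemma 1.** *A step of $P_{t,T}$ from $\pi_t$ makes at most $nT$ reflections in expectation.*

*Proof.* On $\partial K$ we have $x\cdot\nu\ge1$. By the divergence theorem,
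$$\int_{\partial K}\rho\,dS\le\int_{\partial K}(x\cdot\nu)\rho\,dS=n-t\,\mathbb E_{\pi_t}|x|^2\le n .$$
Now apply (1). □

#### 2.1.1 Implementation of a billiard step

Let $A$ have rows $a_i$. As in [3], we maintain $x,v,Ax$ and $Av$. Initializing them costs $O(mn)$ per step. Between reflections, each $a_i\cdot x$ is a linear or sinusoidal function of time. The next reflection can therefore be found, and the four vectors advanced to it, in $O(m)$ operations.

A reflection in facet $i$ changes $Av$ by a multiple of $Aa_i$. Computing that vector costs $O(mn)$. Alternatively, we compute $AA^T$ once in $O(m^2n^{\omega-2})$ operations and read it off. Thus $k$ steps with $M$ reflections in total cost
$$O\left(kmn+Mm+\min\{m^2n^{\omega-2},\,Mmn\}\right). \tag{2}$$

### 2.2 Isoperimetric inequality

Small subsets of a convex body have large boundary relative to their volume, a fact used for random walks by Kannan, Lovász and Montenegro [18]. We need the following functional form, with $t=0$.

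**Lemma 2.** *Suppose $K\subseteq RB$. If $h\in H^1(K)$ is nonnegative and $\int h\,d\pi=1$, then for every $k>0$,*
$$\|h\|\le e^{k/2}+\frac{4R}{k}\|\nabla h\|.$$

*Proof.* For a Borel set $E\subseteq K$, the set $(1-\delta)E+\delta K$ lies in $K$ and within distance $2R\delta$ of $E$. By the Brunn–Minkowski inequality its measure is at least $\pi(E)^{1-\delta}$. Letting $\delta\to0$, we see that the boundary measure of $E$ in $K$ is at least $\frac1{2R}\pi(E)\ln\frac1{\pi(E)}$.

By approximation we may assume that $h$ is Lipschitz. Put $g=(h-e^k)_+$. Markov's inequality gives $\pi(g>0)\le e^{-k}$. Applying the co-area inequality to $g^2$,
$$\frac{k}{2R}\|g\|^2\le\int|\nabla (g^2)|\,d\pi\le2\|g\|\,\|\nabla h\|.$$
Finally, $h=g+\min(h,e^k)$ and $\|\min(h,e^k)\|^2\le e^k\int h\,d\pi=e^k$. □

### 2.3 The Dirichlet form of a billiard step

For $f\in L^2(\pi_t)$, define
$$Q_T(f)=\min_{h\in H^1(K)}\left(\|f-h\|^2+T^2\|\nabla h\|^2\right).$$
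The next lemma is the main one of this section. Testing the flow against a function linear in the velocity is an idea from hypocoercivity; see Lu and Wang [27] and, for reflecting boundaries, Eberle and Lörler [11]. We compare with $Q_T$ so that the conclusion remains useful for steps much shorter than the relaxation time.

**Lemma 3.** $\langle f,(I-P_{t,T})f\rangle\ge\frac1{12}Q_T(f)$.

*Proof.* Write $Q=Q_T(f)$, let $h$ be the minimizer, and put $\Delta_th=\Delta h-tx\cdot\nabla h$. The Euler–Lagrange equation is
$$\langle f-h,g\rangle=T^2\langle\nabla h,\nabla g\rangle\qquad(g\in H^1(K)). \tag{3}$$
Taking $g=h$ gives $Q=\langle f,f-h\rangle$.

We first show that $h\in H^2(K)$ and, with the Hilbert–Schmidt norm on matrices,
$$T^4\|\nabla^2h\|^2\le Q. \tag{4}$$
As in [14, Chapter 3], take smooth convex bodies $K_j$ decreasing to $K$. Extend $f$ by zero and $\rho$ by its formula. Let $h_j$ and $Q^{(j)}\le\|f\|^2$ be the minimizer and the minimum on $K_j$. Then $h_j$ solves $f-h_j=-T^2\Delta_th_j$ with Neumann boundary conditions. Since $K_j$ is convex and $\rho$ is log-concave, the weighted Reilly formula [21] gives
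$$T^4\int_{K_j}|\nabla^2h_j|^2\rho\le T^4\int_{K_j}(\Delta_th_j)^2\rho\le Q^{(j)}.$$
So a subsequence of $h_j$ converges weakly in $H^2(K)$. The limit satisfies (3) for smooth $g$, because the integrals over $K_j\setminus K$ tend to zero by Cauchy–Schwarz. Hence the limit is $h$. Moreover $Q^{(j)}=\langle f,f-h_j\rangle\to Q$, which proves (4). Equation (3) now says that $f-h=-T^2\Delta_th$ in $K$ and $\nabla h\cdot\nu=0$ on $\partial K$.

For a vector field $u$, define
$$\xi(x,v)=v\cdot u(x),\qquad \Psi(x,v)=\frac{\xi(x,v)}{T}-v^T\nabla u(x)\,v+t\,x\cdot u(x).$$
Let $(X_\sigma,V_\sigma)$ be the stationary flow, and suppose first that $u$ is smooth. Between reflections, the derivative of $e^{-\sigma/T}\xi(X_\sigma,V_\sigma)$ is $-e^{-\sigma/T}\Psi(X_\sigma,V_\sigma)$. At a reflection, $\xi$ jumps by $-2(v\cdot\nu)(u\cdot\nu)$. Hence, by (1),
$$\mathbb E\left|\int_0^\infty e^{-\sigma/T}\Psi(X_\sigma,V_\sigma)\,d\sigma-\xi(X_0,V_0)\right|\le T\int_{\partial K}|u\cdot\nu|\,\rho\,dS. \tag{5}$$
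Both sides are continuous in the $H^1$ norm of $u$, by stationarity and the trace theorem. Thus (5) holds for $u=T^2\nabla h$, and for this field its right side vanishes. Since $\xi$ is odd in $v$, it follows that
$$\mathbb E\left[f(X_0)\Psi(X_\tau,V_\tau)\right]=\frac1T\,\mathbb E\left[f(X_0)\xi(X_0,V_0)\right]=0 .$$

For the same $u$,
$$\Psi=(f-h)+T\,v\cdot\nabla h-T^2\left(v^T\nabla^2h\,v-\Delta h\right).$$
The three terms are orthogonal under $\gamma$, and the last two have mean zero. Therefore
$$\mathbb E\left[f(X_\tau)\Psi(X_\tau,V_\tau)\right]=\langle f,f-h\rangle=Q,\qquad \mathbb E\Psi^2=Q+2T^4\|\nabla^2h\|^2\le3Q .$$
Subtracting and applying Cauchy–Schwarz gives $Q^2\le3Q\,\mathbb E(f(X_\tau)-f(X_0))^2$. The last expectation equals $4\langle f,(I-P_{t,T})f\rangle$. □

**Corollary 1.** *If $t>0$ and $T\ge t^{-1/2}$, or if $t=0$, $K\subseteq RB$ and $T\ge R$, then $\|P_{t,T}f\|\le\frac{23}{24}\|f\|$ for all $f$ of mean zero.*

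*Proof.* In both cases $\operatorname{Var}h\le T^2\|\nabla h\|^2$, by the Brascamp–Lieb and Payne–Weinberger inequalities respectively. For the minimizer $h$ this gives
$$\|f\|\le\|f-h\|+T\|\nabla h\|\le\sqrt{2Q_T(f)}.$$
Apply Lemma 3 and positive semidefiniteness. □

### 2.4 Sweeps and mixing time

Assume $B\subseteq K\subseteq RB$. Put $\theta=1-\frac1{2n}$ and $k_0=\lceil n\ln(2nR)\rceil$. The kernel $S$, which we call a *sweep*, acts on $x$ as follows.

---

1. Draw $z$ uniformly from $B$. With probability $\theta^n/2$, *contract*: move to $z+\theta(x-z)$. With probability $\frac12$, move to $z+\theta^{-1}(x-z)$ if that point lies in $K$. In all other cases stay at $x$.
2. For $k=k_0,k_0-1,\dots,1$, make $250$ steps of $P_{0,4R/k}$.

---

Increasing durations also appear in the relative entropy analysis of unconstrained Hamiltonian Monte Carlo in [29]. Exact sampling will require the stronger $L^2$ conclusion below.

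**Lemma 4.** *For every $x\in K$, conditionally on a contraction in step 1, the output of the sweep has a density $f_x$ with respect to $\pi$ satisfying $\|f_x-1\|\le\frac1{100}$.*

*Proof.* After a contraction the point is uniform on a ball of radius $\frac1{2n}$. Its density $f$ therefore satisfies $\|f\|^2\le(2nR)^n\le e^{k_0}$.

Now let $f$ be any probability density in $L^2(\pi)$. Put $T=4R/k$ and let $h$ attain $Q_T(f)$. Replacing $h$ by $|h|$ does not increase the objective, so $h\ge0$. Taking $g=1$ in (3) gives $\int h\,d\pi=1$. By Lemma 2,
$$\|f\|\le\|f-h\|+T\|\nabla h\|+e^{k/2}\le\sqrt{2Q_T(f)}+e^{k/2}.$$
Hence $Q_T(f)\ge\frac14(\|f\|^2-2e^k)$. The density after a step of $P=P_{0,T}$ is $Pf$, and $\|Pf\|^2\le\langle f,Pf\rangle$. Lemma 3 yields
$$\|Pf\|^2-2e^k\le\tfrac{47}{48}\left(\|f\|^2-2e^k\right).$$

Since $(3e-2)(47/48)^{100}<1$, one hundred steps at level $k$ turn the bound $\|f\|^2\le3e^{k+1}$ into $\|f\|^2\le3e^k$. Further steps do not increase the norm. By induction, $\|f\|\le3$ after the first hundred steps at level $1$. By Corollary 1, the remaining steps bring $\|f-1\|$ below $3(23/24)^{150}<\frac1{100}$. □

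*Proof of Theorem 2.* Fix $z$ and let $K'=z+\theta(K-z)$. Starting from $\pi$, the three cases of step 1 contribute the densities
$$\tfrac12\mathbf 1_{K'},\qquad \tfrac12\theta^n,\qquad 1-\tfrac12\theta^n-\tfrac12\mathbf 1_{K'}.$$
These add up to $1$, so $S$ preserves $\pi$.

A contraction has probability $\theta^n/2\ge\frac14$. By Lemma 4, any two distributions $S(x,\cdot)$ and $S(y,\cdot)$ overlap in mass at least $\frac14\cdot0.99$. This gives the stated rate. The expected duration is at most $250\sum_{k\le k_0}4R/k$. □

## 3 Annealing with weights

From now on $B\subseteq K\subseteq RB$, where $R\ge n$ is an integer, and $Z=\operatorname{vol}(K)$. The algorithm does not know $Z$. For a sufficiently large absolute constant $C_0$, put
$$L=\lceil C_0\ln(mR)\rceil,\qquad N=L^2R,\qquad J=LN,\qquad M=nRL^6 .$$
Implied constants in the probability estimates below do not depend on $C_0$. Define
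$$t_j=(j/N)^2,\qquad \delta_j=t_j-t_{j-1},\qquad \mu_j=\pi_{t_j},\qquad P_j=(P_{t_j,N/j})^{24L}.$$

We use Gaussian cooling [8] with annealed importance weights [31]. The following procedures make sense in any coordinates in which $B\subseteq K$.

A *forward run* draws $X_J$ from the Gaussian distribution with mean zero and covariance $t_J^{-1}I$, and fails if $X_J\notin K$. It then draws $X_j\sim P_j(X_{j+1},\cdot)$ for $j=J-1,\dots,1$. Its output is $X_1$.

A *backward run* from $x$ sets $X_1=x$ and draws $X_{j+1}\sim P_j(X_j,\cdot)$ for $j=1,\dots,J-1$.

Either run is stopped, and fails, if it exceeds $M$ reflections. The weight of a successful run is
$$W=\left(\int_{\mathbb R^n}e^{-t_J|x|^2/2}dx\right)\prod_{j=1}^Je^{\delta_j|X_j|^2/2}. \tag{6}$$

To make the weight concentrate, we first change coordinates. A *random frame* is produced as follows.

---

1. Make $L$ independent forward runs in the original coordinates. Fail if any of them fails. Otherwise let $c$ be the average of their outputs.
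2. Apply Fact 1(2) to $\tilde a_i=a_i/\ell_i(c)$, obtaining $H$.
3. Take coordinates with origin $c$ in which the squared norm of $x$ is $2(x-c)^TH(x-c)$.

---

The new unit ball lies in $K$, since $|\tilde a_i\cdot y|^2\le2y^THy$ for all $y$.

The procedure `Forward` draws a random frame and makes a forward run in it. It returns the output $X$ in the original coordinates, together with the weight $W$ multiplied by the Jacobian $\det(2H)^{-1/2}$. On any failure it returns $W=0$.

The procedure `Backward`$(x)$ draws a random frame and makes a backward run from $x$ in it. It returns the weight, multiplied by the Jacobian of its frame, which we denote by $G(x)$. On any failure it returns $G(x)=\infty$.

Every call uses fresh randomness, including a fresh frame. The main lemma of this section is the following.

**Lemma 5.** *For every nonnegative measurable $g$,*
$$\mathbb E\left[W\,g(X,W);\,W>0\right]=Z\int\mathbb E\left[g(x,G(x));\,G(x)<\infty\right]\pi(dx). \tag{7}$$
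*Moreover $\mathbb P[Z/2\le W\le2Z]\ge0.9$. Consequently, for $x\sim\pi$ and all $y>0$,*
$$\mathbb P[G(x)\le2Z]\ge0.45,\qquad \mathbb P[G(x)\le y]\le y/Z. \tag{8}$$

*Proof.* Fix a frame and work in its coordinates. The law of a forward path in $K$, multiplied by (6), is
$$e^{-t_J|x_J|^2/2}dx_J\prod_{j=1}^{J-1}P_j(x_{j+1},dx_j)\prod_{j=1}^Je^{\delta_j|x_j|^2/2}.$$
Apply detailed balance for $P_{J-1},P_{J-2},\dots,P_1$ in turn. The exponentials cancel, leaving
$$dx_1\prod_{j=1}^{J-1}P_j(x_j,dx_{j+1}).$$
Detailed balance holds jointly with the number of reflections, so we may restrict both measures to paths with at most $M$ reflections. The Jacobian converts $dx_1$ into $Z\pi(dx)$. The frame has the same law in the two procedures, and averaging over it proves (7).

By Lemmas 6 and 7 below, $W\in[Z/2,2Z]$ with probability $1-O(1/L)$. For (8), take $g(x,w)=\mathbf 1_{w\le 2Z}$ and $g(x,w)=\mathbf 1_{w\le y}$ in (7). □

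**Lemma 6.** *Consider coordinates in which $B\subseteq K\subseteq N^2B$ and $r^2:=\mathbb E_\pi|x|^2\le81R^2$.*

*(1) The outcome of a forward run, with failure counted as an outcome, is within variation distance $O(L^{-2})$ of $\pi$.*

*(2) If $r^2\le66n$, then with probability $1-O(1/L)$ the run succeeds and its weight is within a factor $2$ of the volume of $K$ in these coordinates.*

*Proof.* Every facet is at distance at least $1$ from the origin, and $t_J=L^2$. So $p:=\mathbb P[X_J\in K]\ge1-me^{-L^2/2}$. Condition on $X_J\in K$, so that $X_J\sim\mu_J$. For now, ignore the limit on reflections.

Let $\Lambda(t)=\ln\int_Ke^{-t|x|^2/2}dx$. This function is convex, so $-\Lambda'(t)=\frac12\mathbb E_{\pi_t}|x|^2$ is nonincreasing. The Brascamp–Lieb inequality gives
$$\Lambda''(t)=\operatorname{Var}_{\pi_t}(|x|^2/2)\le r^2/t.$$
For $j\ge1$, let $\phi=d\mu_{j+1}/d\mu_j$ and $\delta=\delta_{j+1}$. Then $\delta^2/t_j\le9/N^2$, and
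$$\ln\mathbb E_{\mu_j}\phi^L=\Lambda(t_j+L\delta)-\Lambda(t_j)-L\big(\Lambda(t_j+\delta)-\Lambda(t_j)\big)\le\frac{L^2\delta^2r^2}{2t_j}\le1 .$$
Thus $\mu_{j+1}(\phi>e)\le e^{2-L}$. Apart from this mass, $\mu_{j+1}$ is dominated by $e\mu_j$.

By Corollary 1, $P_j$ contracts functions of mean zero by $e^{-L}$. So $\mu_{j+1}P_j$ is within variation distance $O(e^{-L})$ of $\mu_j$. Adding these errors, the law of each $X_j$ is within $\eta=O(Je^{-L})$ of $\mu_j$. Our choice of $L$ makes $\eta\le N^{-10}$.

It follows that, outside an event of probability $O(\eta)$, the law of $X_{j+1}$ is dominated by $e\mu_j$. Discard these $J$ events. By Lemma 1, the expected number of reflections on what remains is at most
$$24eLn\sum_{j<J}\frac Nj=O(nRL^4).$$
The limit $M$ is therefore exceeded with probability $O(L^{-2})$. Finally $\mu_1\ge e^{-t_1|x|^2/2}\pi$, so $\mu_1$ is within $r^2/(2N^2)=O(L^{-4})$ of $\pi$. This proves (1).

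For (2), again ignore the limit and put $U=pW/e^{\Lambda(0)}$. The path identity in the proof of Lemma 5 gives $\mathbb EU=1$. Let $q_j=-\Lambda'(t_j)$. Convexity gives $\Lambda(t_{j-1})-\Lambda(t_j)\le\delta_jq_{j-1}$. Also $\delta_j\le2/(LR)$, and the $q_j$ decrease from $q_0=r^2/2$. Hence
$$\begin{aligned}
\mathbb E[-\ln U]&=\sum_{j=1}^J\left(\Lambda(t_{j-1})-\Lambda(t_j)-\tfrac12\delta_j\mathbb E|X_j|^2\right)\\
&\le\sum_{j=1}^J\delta_j(q_{j-1}-q_j)+\eta\,t_JN^4\\
&\le\frac{r^2}{LR}+\eta L^2N^4=O(1/L).
\end{aligned}$$
The variable $U-1-\ln U$ is thus nonnegative with mean $O(1/L)$. By Markov's inequality, $U\in[\frac12,\frac32]$ with probability $1-O(1/L)$. Together with the bounds on $p$ and on the probability of failure, this proves (2). □

**Lemma 7.** *With probability $1-O(1/L)$, a random frame is produced without failure, and in its coordinates $K\subseteq N^2B$ and $\mathbb E_\pi|x|^2\le66n$.*

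*Proof.* Lemma 6(1) applies in the original coordinates. At a cost of $O(1/L)$ in probability, we may therefore replace the $L$ outputs by independent uniform points.

Let $\bar\ell_i=\mathbb E_\pi\ell_i$. The classical inequalities of Grünbaum, Berwald and Minkowski–Radon give, respectively,
$$\pi(\ell_i\ge\bar\ell_i)\ge1/e,\qquad \mathbb E_\pi\ell_i^2\le2\bar\ell_i^{\,2},\qquad \max_K\ell_i\le(n+1)\bar\ell_i .$$
By the first of these and Hoeffding's inequality, $\ell_i(c)\ge\bar\ell_i/4$ for all $i$, except with probability $me^{-L/40}$.

The squared norm of $x$ in the frame is $2\sum_i\lambda_i(\ell_i(x)/\ell_i(c)-1)^2$. Its mean is then at most $2n(32+1)=66n$. Its maximum on $K$ is at most $32n(n+1)^2\le N^4$. □

## 4 Algorithm

We run a Metropolis chain whose proposals come from `Forward`, in the manner of [1], and stop just before it regenerates. Obtaining stationary samples from regenerations goes back to Asmussen, Glynn and Thorisson [2]. Our use of a Bernoulli factory to detect them follows Lee, Doucet and Łatuszyński [23].

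The obstacle here is that the natural regeneration probability depends on $Z$. Substituting an estimate would bias the output whenever the estimate was far too small, however rarely that happened. We instead compare weights with a random threshold whose lower tail is controlled at every scale by Lemma 4.

The procedure `Probe` returns this threshold $Y$. It makes a forward run in the original coordinates. From the output it makes a sweep, with the contraction forced in step 1 and a limit of $M$ reflections. It then applies `Backward` to the resulting point and returns the value obtained. If anything fails, $Y=\infty$.

For $x\in K$ and $w>0$, we define two coins.

* Draw $x'\sim S(x,\cdot)$, call `Backward`$(x')$, and show heads with probability $\min(1,w/G(x'))$. Let $\alpha_x(w)$ be the overall probability of heads.
* Call `Probe` twice, obtaining $Y_1$ and $Y_2$. If $\max(Y_1,Y_2)\le4w$, show heads with probability $\frac1{300}$; otherwise show tails. Let $\psi(w)$ be the overall probability of heads.

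For $w=0$ both coins show tails. Algorithm `Exact` is the following.

---

1. Round $K$ using Fact 1(1).
2. Draw $(X,W)$ from `Forward` and flip a $\psi(W)$-coin. Repeat until it shows heads, and then set $x=X$.
3. Repeat the following.

   (a) Draw $x'\sim S(x,\cdot)$, with no limit on reflections, and call `Backward`$(x')$.

   (b) Draw $(X,W)$ from `Forward`. Accept it with probability $\min(1,W/G(x'))$.

   (c) If it is rejected, set $x=x'$.

   (d) If it is accepted, flip a coin with probability $\psi(W)/\alpha_x(W)$, using Lemma 9. On heads, output $x$ and halt. On tails, set $x=X$.

---

The point output in (d) is the state at the beginning of the last iteration.

## 5 Analysis

We first check that the coin in step 3(d) is well defined.

**Lemma 8.** *For all $x\in K$ and $w>0$, we have $\alpha_x(w)>0$ and $\psi(w)\le\frac13\alpha_x(w)$. If $W$ is the weight returned by* `Forward`*, then $\beta:=\mathbb E\psi(W)\ge10^{-4}$.*

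*Proof.* By Lemma 4 and (8), a point $x'$ with density $f_x$ satisfies $\mathbb P[G(x')\le2Z]\ge0.44$. A sweep contracts with probability at least $\frac14$. Therefore
$$\alpha_x(w)\ge\frac1{10}\min\left(1,\frac w{2Z}\right). \tag{9}$$

On the event that `Probe` reaches its call to `Backward`, the law of the argument is dominated by a mixture of the densities $f_x$. Any such mixture has $L^2(\pi)$ norm at most $1.01$. By Cauchy–Schwarz and (8),
$$\mathbb P[Y\le y]\le1.01\left(\int\mathbb P[G(x)\le y]^2\,\pi(dx)\right)^{1/2}\le1.01\sqrt{y/Z}$$
for every $y>0$. The two probes are independent, so
$$\psi(w)=\frac{\mathbb P[Y\le4w]^2}{300}\le\frac9{300}\min\left(1,\frac w{2Z}\right).$$
Together with (9), this proves the first assertion.

For the second, the forward run in `Probe` is within variation distance $O(L^{-2})$ of $\pi$, by Lemma 6(1). A forced contraction of a uniform point has density at most $\theta^{-n}\le2$. By Lemma 1 and Theorem 2, the sweep from such a point makes $O(nRL)$ reflections in expectation. Thus `Probe` fails before calling `Backward` with probability $O(L^{-2})$, and
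$$\mathbb P[Y\le2Z]\ge0.44-O(L^{-2})\ge0.4.$$
Hence $\psi(w)\ge0.16/300$ for $w\ge Z/2$. By Lemma 5, $W\ge Z/2$ with probability at least $0.9$. □

We use the following special case of the doubling theorem in [30].

**Theorem 3** (Nacu–Peres)**.** *Given independent flips of a coin with unknown probability $b\in[0,\frac14]$, one can flip a coin with probability exactly $2b$. The expected number of flips used is bounded by an absolute constant.*

**Lemma 9.** *Given coins with unknown probabilities $\alpha>0$ and $\psi\le\alpha/3$, one can flip a coin with probability $\psi/\alpha$ using $O(1/\alpha)$ flips in expectation.*

*Proof.* Run a Bernoulli race [10]: choose one of the two coins uniformly, flip it, and repeat until heads appears. This takes at most $2/\alpha$ flips in expectation. The $\psi$-coin wins with probability $b=\psi/(\psi+\alpha)\le\frac14$.

By Theorem 3, an expected $O(1)$ races give a $2b$-coin. Draw $k\ge1$ with probability $2^{-k}$, and show heads if $k$ flips of the $2b$-coin all show heads. The probability of heads is
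$$\sum_{k\ge1}b^k=\frac{b}{1-b}=\frac\psi\alpha. \qquad\square$$

*Proof of Theorem 1.* We first determine the law of the output, and then the cost.

Consider step 3 without halting, so that an accepted proposal always becomes the next state. Let $\mathcal P$ be the resulting kernel. It is a sweep followed by a Metropolis move.

Let $(X,W)$ and $(X',W')$ be independent outputs of `Forward`. By (7), for every nonnegative $g$,
$$\int\mathbb E\left[\min\left(1,\frac{W}{G(x')}\right)g(x',X)\right]\pi(dx')=\frac1Z\,\mathbb E\left[\min(W,W')\,g(X',X)\right].$$
The right side is unchanged when the arguments of $g$ are exchanged. So the Metropolis move is reversible for $\pi$. The sweep also preserves $\pi$, and hence $\pi\mathcal P=\pi$.

Define the measure $\zeta(E)=\mathbb E[\psi(W);X\in E]$. It has mass $\beta$, and step 2 produces a point with law $\zeta/\beta$.

Given $x$ and the proposal $(X,W)$, acceptance has probability $\alpha_x(W)$. Acceptance followed by heads therefore has probability $\psi(W)$, whatever $x$ is. Thus
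$$\mathcal P(x,\cdot)=\zeta+\mathcal R(x,\cdot),$$
where $\mathcal R$ describes the iterations that do not halt. Each $\mathcal R(x,\cdot)$ has mass $1-\beta$. Iterating the identity $\pi=\zeta+\pi\mathcal R$ gives
$$\pi=\sum_{k\ge0}\zeta\mathcal R^k. \tag{10}$$
On the event that iteration $k+1$ is reached, its starting state has law $\beta^{-1}\zeta\mathcal R^k$. That state is output with conditional probability $\beta$. By (10), the algorithm halts almost surely and its output has law $\pi$.

We turn to the cost. Here $R=\tilde O(n)$ and $L=O(\log m)$. A call to `Forward`, `Backward` or `Probe` makes $\tilde O(R)$ billiard steps and $\tilde O(nR)$ reflections. It uses two coordinate systems and spends $\tilde O(mn^2)$ further operations on its frame. Step 2 makes $O(1/\beta)=O(1)$ such calls in expectation.

Now fix the state $x$ at the start of an iteration. Given the proposal, Lemma 9 is invoked with probability $\alpha_x(W)$, and then uses $O(1/\alpha_x(W))$ flips in expectation. The iteration therefore makes an expected $O(1)$ calls to the three procedures and an expected $O(1)$ unlimited sweeps, all starting from $x$. Whether a given sweep is made is decided before its randomness is drawn. So if $C(x)$ is the expected number of reflections in a sweep from $x$, the iteration makes $O(C(x))+\tilde O(nR)$ reflections in expectation.

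By (10), the laws of the starting states of all iterations add up to $\pi/\beta$. Lemma 1 and Theorem 2 give $\int C\,d\pi=\tilde O(nR)$. In expectation, the whole algorithm thus makes $\tilde O(R)$ billiard steps and $\tilde O(nR)$ reflections, in $O(1)$ coordinate systems. By (2), its expected cost after rounding is
$$\tilde O\left(mnR+\min\{m^2n^{\omega-2},\,mn^2R\}\right).$$
Substituting $R=\tilde O(n)$ and adding the cost in Fact 1(1) completes the proof. □
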